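\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{A\arabic{lemmaA}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kM}{\kappa_{\mathsf{M}}}

\title{On the Low-SNR Capacity of Binary Noisy Duplication Channels with and without Markov Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the capacity of the binary-input noisy duplication channel to second order at low signal-to-noise ratio (SNR), together with the Markov order needed to attain it to this accuracy. The noise is Gaussian or binary symmetric, and the number of samples per symbol has any fixed nondegenerate law with all moments finite. If $s$ is the SNR per input symbol and $v$ is the coefficient of variation of that law, the capacity is $s/2-(\kappa+o(1))v^{2/5}s^{6/5}$ nats as $s\to0$. The constant $\kappa$ is universal, is given by a variational formula, and lies between $0.45$ and $0.81$. For Markov sources of order $k\ll s^{-1/5}$, the optimal constant is instead $\kM\ge(3/2)^{2/5}\kappa$, and a symmetric first-order chain attains it. For $k\gg s^{-1/5}$, it is $\kappa$. In particular, for each fixed order, the Markov-constrained capacity is strictly below the capacity at all sufficiently low SNR.
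\end{abstract}

\section{Introduction}
A nanopore sequencer measures each symbol of a DNA strand a random number of times, and every measurement is noisy. The noisy duplication channel isolates these two effects. McBain, Saunderson and Viterbo \cite{MSV} showed that ergodic Markov sources achieve their information rates on this channel, and estimated these rates for the binary symmetric channel (BSC) with Bernoulli and geometric duplications. They left three questions open: what the capacity is, which Markov source is best, and whether the Markov constraint costs anything. This paper answers all three for binary inputs at low SNR, up to and including the leading term of the loss caused by the unknown segmentation.

With noiseless samples, the channel reduces to a memoryless channel on run lengths \cite{Mitz}, and some capacities are known exactly \cite{Kov}. Noise destroys this reduction. The results available for noisy samples include numerical rates \cite{MVS}, bounds suited to low noise or high sampling rates \cite{RW}, and a decomposition of the information rate that separates out a segmentation penalty \cite{MV}. At low SNR, Huang, Niesen and Gupta \cite{HNG} found the capacity per unit energy for real inputs, which corresponds to our first term $s/2$ and does not depend on the timing jitter. Sun \cite{Sun} showed that uniform i.i.d.\ inputs achieve a rate only quadratic in the SNR on the BSC with frequent deletions. For related deletion channels, Markov sources approach capacity as their order tends to infinity \cite{LT}, while first-order sources are suboptimal for rare noiseless deletions \cite{KM}.

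Theorem~\ref{thm:cap} below identifies the second term of the capacity, with a converse over all sources. Theorem~\ref{thm:markov} does the same under a Markov constraint. Raising the order brings no second-order gain while it stays well below $s^{-1/5}$, and closes the whole gap once it is well above $s^{-1/5}$. The proofs borrow the chain-rule decomposition used in \cite{MV}, genie-aided markers, both exact \cite{MSV,FD} and quantised \cite{Sun}, and the entropic Kneser--Poulsen theorem of Aishwarya and Li \cite{AL}, which we use with an error term.

\subsection{Noisy duplication channel}
The input is $X_1^m\in\{\pm1\}^m$. Symbol $X_i$ is repeated $K_i$ times, where the durations $K_i$ are i.i.d.\ on $\{0,1,2,\ldots\}$ and independent of the input. Deletions are therefore allowed. Throughout, the law of $K_i$ is fixed, has finite moments of all orders, and has mean $\mu$ and variance $\sigma^2>0$. Put $T_i=K_1+\cdots+K_i$. Each of the $T_m$ samples then passes independently through either the Gaussian channel $z\mapsto\sqrt\rho\,z+\mathcal N(0,1)$ or the BSC with crossover probability $p=(1-\sqrt\rho)/2$. The output is $Y_1^{T_m}$. We write
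\[
s=\mu\rho,\qquad v=\sigma/\mu,\qquad \delta=(v^2s)^{1/5},\qquad\text{so that}\quad s\delta=v^{2/5}s^{6/5}.
\]

\subsection{Information rates}
Let $I_m=I(X_1^m;Y_1^{T_m})$, in nats. The capacity is $C=\lim_m\max I_m/m$, with the maximum over all input laws. It is the operational capacity by Dobrushin's theorem \cite{Dob}, applied in the Gaussian case to quantised outputs. The information rate of a stationary source is $\lim_m I_m/m$. For $k\ge1$, let $C_k\le C$ be the supremum of this rate over stationary ergodic Markov sources of order $k$. This is the Markov-constrained capacity of \cite{MSV} when the state consists of the last $k$ inputs. The source may depend on the SNR.

\section{Channel capacity at low SNR}

\subsection{The limiting problem}
Let $U$ be a random element of a separable Hilbert space with $\E\|U\|^2<\infty$, and let $N$ be independent standard white noise. Define
\[
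\cJ(U)=I(U;U+N),\qquad \cD(U)=D(P_{U+N}\|P_N)=\tfrac12\E\|U\|^2-\cJ(U).
\]
Thus $\cD$ measures the energy that is not converted into information. A second loss is the information that the output carries about the timing rather than the message. It is described by the following functional.

\begin{definition}[Tracking cost]
For a finite measure $\alpha$ on $[0,A]$ and a continuous process $\beta$ with $\E\|\beta\|_\infty<\infty$, let $u_\beta(t,y)=2(\mathbf 1\{y<\beta(t)\}-\mathbf 1\{y<0\})\in L^2(\alpha\otimes dy)$. Then
\begin{equation}\label{eq:dist}
\|u_\beta-u_{\beta'}\|^2=4\int|\beta-\beta'|\,d\alpha .
\end{equation}
Put $\Phi(\alpha;\beta)=\cJ(u_\beta)$. We write $\Phi_A(\nu)$ when $\alpha=\nu(t)\,dt$ and $\beta$ is a standard Brownian motion $B$.
\end{definition}

\begin{lemma}\label{lem:gamma}
There is a constant $\gamma\in[0.64,\,3\cdot2^{-4/3}]$ such that, for every constant $\nu>0$,
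\[
\Phi_A(\nu)=\Phi_{A\nu^{2/3}}(1),\qquad \lim_{A\to\infty}\Phi_A(\nu)/A=\sup_A\Phi_A(\nu)/A=\gamma\nu^{2/3}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{A:comp}, $\cJ$ depends only on pairwise distances, so Brownian scaling gives the first identity. The chain rule, conditioning on $B|_{[0,A]}$, gives $\Phi_{A+A'}(1)\ge\Phi_A(1)+\Phi_{A'}(1)$. Hence the limit exists and equals the supremum. The lower bound on $\gamma$ follows from Lemma~\ref{A:airy}. For the upper bound, $4|y|\le2y^2/a+2a$ and Lemma~\ref{A:comp} give
\[
\Phi_A(1)\le\cJ\big(\sqrt{2/a}\,B|_{[0,A]}\big)+aA/2=\tfrac12\log\cosh\big(A\sqrt{2/a}\big)+aA/2,
\]
where the equality is the Karhunen--Lo\`eve expansion. Take $a=2^{-1/3}$.
\end{proof}

\begin{definition}[Schedules]
A \emph{mode} is a stationary $\pm1$-valued process on $\mathbb R$ with step paths such that its law is invariant under a global sign change, its number of jumps in $[0,1]$ has all moments, and its covariance $R(u)$ is in $L^2(\mathbb R_+)$. Its \emph{jump rate} $\nu$ is the mean number of jumps in $[0,1]$.

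A \emph{schedule} of duration $A\ge2$ divides $[0,A]$ into any finite number of equal intervals and assigns to each a mode with $\nu\le A$. The assignment $V$ is random and takes finitely many values. It defines a random step function $\nu(t)$ and a random element $R(t,u)$ of $L^2([0,A]\times\mathbb R_+)$. Put
\begin{equation}\label{eq:kappaA}
\kappa_A=\frac1A\inf_{\text{schedules}}\big\{\cD(R)+\E\,\Phi_A(\nu)\big\}.
\end{equation}
\end{definition}

No channel parameter appears in \eqref{eq:kappaA}. The randomness of $V$ lets the transmitter send information through slow changes in the spectrum of its signal.

\subsection{Second-order capacity}
\begin{theorem}[Capacity]\label{thm:cap}
The limit $\kappa=\lim_{A\to\infty}\kappa_A$ exists, and $0.45<\kappa<0.81$. For binary inputs, Gaussian or binary symmetric noise, and every fixed duration law with all moments finite and $\sigma^2>0$,
\[
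C=\frac s2-(\kappa+o(1))\,v^{2/5}s^{6/5}\qquad\text{as }s\to0.
\]
\end{theorem}

If the receiver knew the durations, the capacity would be $s/2-O(s^2)$. The second term is therefore the price of the unknown segmentation. We outline the argument here and prove it in Appendix~\ref{app:cap}.

\begin{proof}[Proof sketch]
Take $L=\delta/s$ symbols as the unit of time. Over a duration $\delta^{-2}$, the timing error is close to $\delta$ times a Brownian motion.
\begin{itemize}
\item \textbf{Two losses:} The gap to $s/2$ is the divergence of the output from pure noise, plus the information about the durations given the input.
\item \textbf{Tracking:} A codeword that oscillates rapidly reveals too much about the durations. For any other codeword, two timings produce waveforms whose squared distance is bounded below by an expression of the form \eqref{eq:dist}.
\item \textbf{Divergence:} Quadratic statistics of the output reveal the local empirical covariance of the input in white noise. This produces $\cD(R)$.
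\item \textbf{Codes and schedules:} Sampling a codeword at Poisson times turns any source into a schedule of almost no greater cost. Conversely, every schedule is realised by a source, whose tracking loss is bounded using quantised markers.\qedhere
\end{itemize}
\end{proof}

\section{Markov-constrained channel capacity}
A symmetric two-state chain with jump rate $\nu$ has covariance $R(u)=e^{-2\nu u}$, so $\frac12\|R\|^2=1/(8\nu)$. Define
\[
\kM=\min_{\nu>0}\Big\{\frac1{8\nu}+\gamma\nu^{2/3}\Big\}=\frac53\Big(\frac3{16}\Big)^{2/5}\gamma^{3/5},\qquad\text{attained at }\nu_*=\Big(\frac3{16\gamma}\Big)^{3/5}.
\]

\begin{theorem}[Markov order threshold]\label{thm:markov}
We have $\kM\ge(3/2)^{2/5}\kappa$. Under the assumptions of Theorem~\ref{thm:cap}, let $k=k(s)\ge1$ and $s\to0$. Then
\[
C_k=\begin{cases}
s/2-(\kM+o(1))\,v^{2/5}s^{6/5}&\text{if }ks^{1/5}\to0,\\[1mm]
s/2-(\kappa+o(1))\,v^{2/5}s^{6/5}&\text{if }ks^{1/5}\to\infty.
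\end{cases}
\]
The first expansion is attained by the symmetric first-order chain with flip probability $\nu_*v^{-2/5}s^{4/5}$.
\end{theorem}

For every fixed $k$, the Markov constraint thus increases the loss $s/2-C$ by more than $17\%$ in the limit. The proof is in Appendix~\ref{app:markov}.

\begin{proof}[Proof sketch]
A source can keep information during a long run only by writing it into its last $k$ symbols.
\begin{itemize}
\item \textbf{Low order:} A good source changes sign with probability $O(\delta)$ per symbol. If $k\delta\to0$, its state is almost always constant, so it behaves as a two-state chain.
\item \textbf{High order:} If $k\delta\to\infty$, the hidden state of a near-optimal source can be recorded in every window of $k$ symbols by isolated flips, at a cost of $o(s\delta)$ per symbol.\qedhere
\end{itemize}
\end{proof}

\subsection{BSC with Bernoulli duplications}
Let $K=2$ with probability $p_d\in(0,1)$ and $K=1$ otherwise. As $p\uparrow1/2$,
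\[
C=\tfrac12(1+p_d)(1-2p)^2-(\kappa+o(1))\,[p_d(1-p_d)]^{1/5}(1+p_d)^{4/5}(1-2p)^{12/5}.
\]

\subsection{BSC with geometric duplications}
Let $\PP(K=j)=(1-p_d)p_d^{j-1}$ for $j\ge1$, with $p_d\in(0,1)$. As $p\uparrow1/2$,
\[
C=\frac{(1-2p)^2}{2(1-p_d)}-(\kappa+o(1))\,\frac{p_d^{1/5}}{(1-p_d)^{6/5}}\,(1-2p)^{12/5}.
\]
In both examples, $C_k$ for fixed $k$ has the same expansion with $\kM$ in place of $\kappa$.

\section{Conclusion}
For binary inputs at low SNR, the first two terms of the capacity depend on the duration law only through its mean and variance. A first-order chain is second-order optimal among Markov sources of order $o(s^{-1/5})$, but it falls short of capacity. We have characterised and bounded $\kappa$ and $\gamma$, but have not found them in closed form. The critical window $k\asymp s^{-1/5}$ remains open, as does the extension to multilevel pore models.

\appendices
\section{Preliminary lemmas}

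The case $e=0$ of the first lemma is the entropic Kneser--Poulsen theorem \cite{AL}.

\begin{lemmaA}\label{A:comp}
Let $U=u(\Theta)$ and $W=w(\Theta)$ be square integrable. If, for all $\theta,\theta'$,
\[
\|u(\theta)-u(\theta')\|^2\le\|w(\theta)-w(\theta')\|^2+e(\theta)+e(\theta'),
\]
then $\cJ(U)\le\cJ(W)+\frac12\E\,e(\Theta)$.
\end{lemmaA}
\begin{proof}
Observe $(\sqrt\lambda\,U,\sqrt{1-\lambda}\,W)$ in white noise, and draw $\Theta'$ from the posterior, conditionally independently of $\Theta$. By the I-MMSE identity \cite{GSV}, the derivative of the mutual information in $\lambda$ is
\[
\tfrac12(\operatorname{mmse}U-\operatorname{mmse}W)=\tfrac14\E\big[\|u(\Theta)-u(\Theta')\|^2-\|w(\Theta)-w(\Theta')\|^2\big].
\]
This is at most $\frac12\E e(\Theta)$, since $\Theta'$ has the law of $\Theta$. Integrate over $\lambda\in[0,1]$.
\end{proof}

\begin{lemmaA}\label{A:cont}
The following hold under any coupling.

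(a) If $Z,\tilde Z$ are random functions bounded by $1$, then $|\cJ(\sqrt\delta Z)-\cJ(\sqrt\delta\tilde Z)|\le2\delta\,\E\|Z-\tilde Z\|_1$.

(b) If $\|U\|,\|\tilde U\|\le a$, then $|\cJ(U)-\cJ(\tilde U)|$ and $|\cD(U)-\cD(\tilde U)|$ are at most $3a\,\E\|U-\tilde U\|$.

(c) Partition $[0,A]$ into intervals $I$ of length $h$, let $\omega_h$ be the largest oscillation of $B$ on one of them, and let $|\alpha|$ denote total mass. Then
\[
|\Phi(\alpha;\beta)-\Phi(\alpha';B)|\le2|\alpha|\,\E\|\beta-B\|_\infty+2(|\alpha|+|\alpha'|)\,\E\omega_h+2\,\E\|B\|_\infty\sum_I|\alpha(I)-\alpha'(I)|.
\]
\end{lemmaA}
\begin{proof}
Apply Lemma~\ref{A:comp} in both directions. In (a), take $e=4\delta\|Z-\tilde Z\|_1$. In (b), take $e=4a\|U-\tilde U\|$, and note that the half energies differ by at most $a\E\|U-\tilde U\|$. In (c), obtain $e$ from \eqref{eq:dist} by replacing $\beta$ with $B$, freezing $B$ on each interval, replacing $\alpha$ with $\alpha'$, and unfreezing $B$.
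\end{proof}

\begin{lemmaA}\label{A:weak}
Let $U'$ be an independent copy of $U$.

(a) $\cJ(U)\ge-\log\E\exp(-\|U-U'\|^2/8)$.

(b) If $U$ and $-U$ have the same law and $\|U\|^2=a$, then $\cD(U)\le\frac14\E\langle U,U'\rangle^2+O(a^3)$, with an absolute constant.
\end{lemmaA}
\begin{proof}
Part (a) says that mutual information is at least the cutoff rate \cite[Ch.~5]{Gal}. Part (b) is trivial for $a>1$. For $a\le1$, the likelihood ratio $\Lambda=e^{-a/2}\E_U\cosh\langle U,N\rangle$ satisfies $\E|\Lambda-1|^3=O(a^3)$ and
$\E(\Lambda-1)^2=\E\cosh\langle U,U'\rangle-1=\frac12\E\langle U,U'\rangle^2+O(a^4)$.
Now use $x\log x\le(x-1)+\frac12(x-1)^2+\frac12|x-1|^3$.
\end{proof}

\begin{lemmaA}\label{A:airy}
Let $\gamma_0=2^{-2/3}|a_1'|\in(0.641,0.642)$, where $a_1'=-1.0187\ldots$ is the first zero of $\mathrm{Ai}'$. Uniformly over step functions $0\le\nu\le A$,
\[
\Phi_A(\nu)\ge\gamma_0\int_0^A\nu^{2/3}\,dt-O(A^{2/3})\qquad\text{as }A\to\infty.
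\]
\end{lemmaA}
\begin{proof}
Lemma~\ref{A:weak}(a) gives $e^{-\Phi_A(\nu)}\le\E\exp(-\frac12\int\nu|W|\,dt)$, where $W=B-B'$ has generator $\partial_y^2$. The spectrum of $-\partial_y^2+\frac\nu2|y|$ on $L^2(\mathbb R)$ starts at $\gamma_0\nu^{2/3}$. Drop the potential on $[0,1]$, and apply the Feynman--Kac formula between the density of $W(1)$ and the indicator of $[-A^2,A^2]$. The expectation is then at most $2A\exp(-\gamma_0\int_1^A\nu^{2/3})+2e^{-A^3/4}$. The claim follows since $\nu\le A$.
\end{proof}

\begin{lemmaA}\label{A:mark}
For every $m$, $\max I_m-H(T_m)\le mC\le\max I_m$, and $H(T_m)=O(\log m)$. A stationary source has rate at most $I_m/m$. A source made of i.i.d.\ words of length $m$, or a stationary first-order chain, has rate at least $(I_m-H(T_m)-\log2)/m$.
\end{lemmaA}
\begin{proof}
Reveal the markers $T_m,T_{2m},\ldots$. This raises the mutual information by between $0$ and $H(T_m)$ per word, and makes the channel memoryless across words. The information of the marked channel is at most the sum of the informations of the words, with equality for independent words. For a first-order chain, use the chain rule and note that conditioning on the preceding symbol costs at most $\log2$ per word. Finally, $H(T_m)\le1+\log(1+\mu m)$.
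\end{proof}

\begin{lemmaA}\label{A:bsc}
Uniformly over $m$ and input laws, the values of $I_m/m$ for the two noise models differ by $O(\rho^2)$.
\end{lemmaA}
\begin{proof}
A single $\pm1$ input of mean $a$ has information $\frac\rho2(1-a^2)+O(\rho^2)$ in both models, uniformly in $a$. For a binary vector $Z$, we have $I(Z;Y)=I(Z;Y_{-t})+I(Z_t;Y_t|Y_{-t})$, where $Y_{-t}$ omits coordinate $t$. Changing the noise model in one coordinate therefore changes $I(Z;Y)$ by $O(\rho^2)$. Apply this to every coordinate of the duplicated word $Z$ in both terms of $I_m=I(Z;Y|T_m)-I(Z;Y|X,T_m)$.
\end{proof}

\section{Proof of Theorem \ref{thm:cap}}\label{app:cap}
By Lemma~\ref{A:bsc}, we may assume Gaussian noise here and in Appendix~\ref{app:markov}. Limits are taken as $\delta\to0$ with the other parameters fixed. Implied constants may depend on those parameters, except in terms written as functions of $A$ alone. In the converse, they never depend on the input. We round nested lengths so that each is a whole number of symbols and divides the next. This changes them by factors $1+o(1)$.

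\medskip
\textbf{Rescaling.} Let $L=\delta/s=v^2\delta^{-4}$. Identify a word $x$ with the waveform $\xi(r)=x_{\lceil Lr\rceil}$, extended by zero. Its \emph{duration} is its length divided by $L$. Let $\tau$ be piecewise linear with $\tau(i/L)=T_i/(\mu L)$, and put
\[
b(r)=\tau(r)-r,\qquad \beta(t)=b(t/\delta^2)/\delta,\qquad M(r)=\int_0^r\xi\,db .
\]
At symbol boundaries, $\operatorname{Var}b(r)=\delta^4r$. By Donsker's theorem and uniform integrability, $\beta$ can be coupled with $B$ so that $\E\|\beta-B\|_\infty\to0$ on $[0,A]$. By the Doob and Marcinkiewicz--Zygmund inequalities, for every fixed $q<\infty$ and every interval of duration $\ell\ge1$,
\begin{equation}\label{eq:osc}
\text{the oscillations of $b$ and $M$ on the interval have $L^q$ norm }O(\delta^2\sqrt\ell).
\end{equation}

Define the duplicated waveform by $Z(\tau(r))=\xi(r)$, with $Z=0$ after the last sample. The integrals $F$ and $\Xi$ of $Z$ and $\xi$ from $0$ satisfy
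\begin{equation}\label{eq:anti}
F(\tau(r))=\Xi(r)+M(r).
\end{equation}
The signal $U=\sqrt\delta Z$ has energy $\rho$ per sample. Hence $Y=U+N$ is equivalent to the channel output followed by pure noise, and $0\le I_m-I(X;Y)\le H(T_m)$. For a fixed word $x$, write $J(x)=\cJ(U)$, where only the durations are random. The chain rule gives $I(X;Y)=ms/2-\cD(U)-\E J(X)$.

Take $m=L\delta^{-3}$ and define
\[
\cL=\delta\,[\cD(U)+\E J(X)].
\]
Since $ms=\delta^{-2}$ and $H(T_m)=o(1/\delta)$, Lemma~\ref{A:mark} gives
\begin{equation}\label{eq:reduce}
I_m/m=s/2-s\delta(\cL+o(1)),\qquad C=s/2-s\delta(\min\cL+o(1)).
\end{equation}
We must show that $\min\cL\to\kappa$.

Fix $A\ge2$ and an integer $n$, and put $h=A/n$. Divide $[0,\delta^{-3}]$ into $1/(A\delta)$ \emph{blocks} of duration $A/\delta^2$, and each block into $n$ \emph{cells} of duration $h/\delta^2$. Multiplying time by $\delta^2$ identifies a block with $[0,A]$. The \emph{empirical covariance} $\hat R(u)$ of a cell is the covariance of the periodic extension of $\xi$ from that cell, with a uniform random shift. On a block, we regard $\hat R$ as a function of $(t,u)$ that is constant in $t$ on each cell. For integrable $\varphi$ on $\mathbb R_+$,
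\begin{equation}\label{eq:emp}
\langle\hat R,\varphi\rangle=\frac{\delta^2}h\iint_{t<t'\text{ in the cell}}\varphi(t'-t)\,\xi(t)\xi(t')\,dt\,dt'+o(1).
\end{equation}

\medskip
\textbf{Empirical covariances are observable.} For $\varphi$ integrable and of bounded variation, define on each cell the It\^o integral
\[
S_\varphi=\frac\delta{\sqrt h}\iint_{t<t'}\varphi(t'-t)\,Y(dt)\,Y(dt').
\]
Let $S^0_\varphi$ be the same integral with $N$ in place of $Y$. We claim that, uniformly over cells and input laws,
\begin{equation}\label{eq:stat}
S_\varphi=\sqrt h\,\langle\hat R,\varphi\rangle+S^0_\varphi+o_{\PP}(1).
\end{equation}
The signal--noise terms have mean zero and variance $O(\delta^3\cdot\delta^{-2})$. By \eqref{eq:osc} and \eqref{eq:anti}, $\|F-\Xi\|_\infty\le\|b\|_\infty+\|M\|_\infty=O_{\PP}(\delta^{1/2})$. Integration by parts therefore replaces each factor $Z$ by $\xi$ in the signal--signal term, with error $O_{\PP}(\delta^{1/2})$. Now \eqref{eq:emp} proves \eqref{eq:stat}.

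The variables $S^0_\varphi$ are independent of the input and independent across cells. They are centred Gaussian quadratic forms whose kernels have operator norm $O(\delta)$. Diagonalising their linear combinations shows that they converge jointly to Gaussians with covariances $\langle\varphi,\varphi'\rangle$.

\medskip
\textbf{Rapid oscillations are expensive.} If $x$ is a concatenation of words $x^{(j)}$ of durations $\ell_j$, then
\begin{equation}\label{eq:super}
J(x)\ge\sum_j\big[J(x^{(j)})-3\delta^3\sqrt{\ell_j}\big].
\end{equation}
To see this, write $J(x)=\sum_jI(K^{(j)};Y|K^{(<j)})$. Given $K^{(<j)}$, the start of word $j$ is known. Keep only the window of duration $\ell_j$ that begins there, and let $\tilde Z$ be the waveform in it. It differs from the waveform of $x^{(j)}$ sent alone by at most $1$, on a set of expected measure at most $\delta^2\sqrt{\ell_j}$. The $j$th term is at least $\cJ(\sqrt\delta\tilde Z)-\cJ(\sqrt\delta\tilde Z|K^{(j)})$. Lemma~\ref{A:cont}(a) bounds the first part below by $J(x^{(j)})-2\delta^3\sqrt{\ell_j}$. The second is at most half the energy of the difference, hence at most $\frac12\delta^3\sqrt{\ell_j}$.

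Next, let $x$ have $n_0=\lfloor1/s\rfloor$ symbols, and put $q=\lfloor\sqrt{n_0}\rfloor$. Let $U,U'$ use independent durations, and let $d$ be the maximal lattice span of $K$. Gnedenko's local limit theorem gives a constant $c>0$ with
\[
\PP(0\le T_{i-1}-T'_{i+j-1}<d)\ge c/q\qquad(n_0/4\le i\le3n_0/4,\ 1\le j\le q).
\]
Independently of this event, $K_i\ge1$ and $K'_{i+j}\ge d$ with a fixed positive probability. When both events occur, sample $T_{i-1}+1$ carries $x_i$ in $U$ and $x_{i+j}$ in $U'$. Also, $\|U-U'\|^2\le4\rho\max(T_{n_0},T'_{n_0})$, which exceeds $8$ with probability smaller than every power of $\delta$. Lemma~\ref{A:weak}(a) thus gives
\[
J(x)\ge\frac1{16}\E\|U-U'\|^2-O(\delta^2)\ge\frac{c's}q\sum_{j=1}^q\ \sum_{n_0/4\le i\le3n_0/4}|x_{i+j}-x_i|-O(\delta^2).
\]

Now let $x$ be a word of one block, and put $G(j)=\sum_{i\in\mathbb Z}|x_{i+j}-x_i|$. Apply \eqref{eq:super} to two partitions into words of $n_0$ symbols, offset by $n_0/2$. Their middle halves miss only $O(n_0)$ indices. Hence $q^{-1}\sum_{j=1}^qG(j)=O((1+J(x))/s)$. Averaging $G(j)\le G(j')+G(|j-j'|)$ over $1\le j'\le q$ gives the same bound for each $G(j)$ with $j\le q$. Subadditivity of $G$, together with $L/q=O(\delta^{-3/2})$, then yields
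\begin{equation}\label{eq:smooth}
G(1)=O\big((1+J(x))/s\big),\qquad\|\xi(\cdot+u)-\xi\|_1=(1+J(x))\,O(\delta^{-1}+u\delta^{-5/2}).
\end{equation}

\medskip
\textbf{Converse for the tracking loss.} Put $\eps=2/A$, and let $\zeta,\zeta'$ be independent exponential variables of mean $\eps$. For $R:\mathbb R_+\to[-1,1]$, define
\[
\nu[R]=\frac{1-\E R(\zeta)}{2\eps}\in[0,A/2],\qquad (\Gamma R)(u)=e^{-\eps u}\,\E\big[R(u-\zeta+\zeta')\mathbf 1\{\zeta<u\}\big].
\]
We apply these maps cell by cell. We claim that, for $n$ large and then $\delta$ small, every word $x$ of one block satisfies
\begin{equation}\label{eq:track}
J(x)\ge\Phi_A(\nu[\hat R])-1.
\end{equation}
The right side is bounded in terms of $A$, so we may assume $J(x)=O(1)$. Let a bar denote the moving average over $[t,t+\delta^{3/4}]$. By \eqref{eq:smooth},
\begin{equation}\label{eq:bar}
\|\bar\xi-\xi\|_1=O(\delta^{-7/4})=o(\delta^{-2}).
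\end{equation}

Divide the block into pieces $P=[r_P,r_P+\ell]$ with $\ell=\delta^{-0.1}$, and discard the first and last. Call a duration sequence \emph{good} if $\|b\|_\infty\le\delta^{0.9}$ and both $b$ and $M$ oscillate by at most $\delta^{1.9}$ on every interval of duration $3\ell$. By \eqref{eq:osc} with a high moment, it is bad with probability $O(\delta)$. For a good sequence, \eqref{eq:anti} gives $F(t)=\Xi(t-b(r_P))+M(r_P)+O(\delta^{1.9})$ on $[r_P,r_P+\ell+1]$. Therefore
\begin{equation}\label{eq:shift}
\bar Z(t)=\bar\xi(t-b(r_P))+O(\delta^{1.15})\qquad(t\in P).
\end{equation}

Fix two good sequences, and put
\[
d_P=|b(r_P)-b'(r_P)|,\qquad W_P=\int_P|\bar\xi(t-b(r_P))-\bar\xi(t-b'(r_P))|\,dt .
\]
Suppose $d_P>0$. A shift by $u$ consists of $\lfloor u/d_P\rfloor$ shifts by $d_P$ and one shorter shift. The function $\bar\xi$ is $2\delta^{-3/4}$-Lipschitz. The points $t\in P$ for which these shifts leave the range of integration of $W_P$ have measure at most $u+1$. So, for small $\delta$,
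\[
\int_P|\bar\xi(t+u)-\bar\xi(t)|\,dt\le\frac u{d_P}W_P+2\ell d_P\delta^{-3/4}+2(u+1)\le\frac u{d_P}W_P+2u+3 .
\]
Set $u=\zeta$ and average. With $w(t)=\E|\bar\xi(t+\zeta)-\bar\xi(t)|/(2\eps)$, we obtain $W_P\ge2d_P(\int_Pw-2A)_+$. This also holds if $d_P=0$.

Let $\alpha$ put mass $\delta^2(\int_Pw-2A)_+$ at each point $\delta^2r_P$. It depends only on $x$, and $|\alpha|\le A^2$. Since $(z-z')^2=2|z-z'|$ for signs, \eqref{eq:shift} gives
\[
\|U-U'\|^2\ge2\delta\sum_P\int_P|\bar Z-\bar Z'|\ge4\int|\beta-\beta'|\,d\alpha-O(\delta^{0.15}).
\]
To cover pairs with a bad sequence as well, apply Lemma~\ref{A:comp} with
\[
e=O(\delta^{0.15})+4A^2(\|\beta\|_\infty+\delta^{-0.1})\mathbf 1\{\text{bad}\}.
\]
As $\E e=o(1)$, we get $\Phi(\alpha;\beta)\le J(x)+o(1)$. By \eqref{eq:bar}, the $\alpha$-mass of each cell is $h\nu[\hat R]+o(1)$. Lemma~\ref{A:cont}(c) now gives $\Phi_A(\nu[\hat R])\le J(x)+4A^2\E\omega_h+o(1)$. Taking $n$ large proves \eqref{eq:track}.

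\medskip
\textbf{Converse for the divergence loss.} Let $D_j$ be the divergence from pure noise of $Y$ restricted to block $j$. The noise is independent across blocks, so $\cD(U)\ge\sum_jD_j$. We claim that, for small $\delta$, every input law and every block,
\begin{equation}\label{eq:div}
D_j\ge\cD(\Gamma\hat R)-1.
\end{equation}
The map $\Gamma$ is a composition of three contractions on $L^2(\mathbb R_+)$: two averages of shifts and a multiplication. The functions $\Gamma R$ with $|R|\le1$ are uniformly Lipschitz and bounded by $e^{-\eps u}$, so they form a relatively compact set in $L^2$. By Lemma~\ref{A:cont}(b), there are finitely many orthonormal $\psi_i\in C_c^\infty$ whose projection $\Pi$ satisfies $|\cD(\Gamma\hat R)-\cD(\Pi\Gamma\hat R)|\le\frac12$ for every input law.

The functions $\varphi_i=\Gamma^*\psi_i$ and their derivatives decay exponentially, and their Gram matrix is at most the identity. The orthonormal coordinates of $\Pi\Gamma\hat R$ are the numbers $\sqrt h\langle\hat R,\varphi_i\rangle$, over all $i$ and all cells. They form a bounded vector $W_\delta$ of fixed dimension.

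Suppose \eqref{eq:div} fails along a sequence $\delta\to0$. Pass to a subsequence on which $W_\delta\to W$ in law. By \eqref{eq:stat}, the vector of statistics $S_{\varphi_i}$ converges to $W+N_0$, and under pure noise to $N_0$. Here $N_0$ is Gaussian, independent of $W$, with covariance at most the identity. Data processing and lower semicontinuity of divergence give
\[
\liminf D_j\ge D(P_{W+N_0}\|P_{N_0})\ge\cD(W)=\lim\cD(W_\delta),
\]
where the equality follows from Lemma~\ref{A:cont}(b). This contradicts the choice of $\Pi$ and proves \eqref{eq:div}.

Combining \eqref{eq:super}, \eqref{eq:track} and \eqref{eq:div}, we obtain
\begin{equation}\label{eq:conv}
\cL\ge\frac1A\Big(\min_{\text{blocks}}\big\{\cD(\Gamma\hat R)+\E\Phi_A(\nu[\hat R])\big\}-2\Big)-o(1).
\end{equation}

\medskip
\textbf{From a source to a schedule.} For each value of the input and each cell, take the randomly shifted periodic extension that defines $\hat R$. Sample it at the points of an independent Poisson process of rate $1/\eps$, and hold each value until the next point. Multiply by an independent stationary symmetric two-state chain of jump rate $\eps/2$. Conditioning on the last Poisson points before $0$ and $u$ shows that the result is a mode with
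\[
R(u)=e^{-(\eps+1/\eps)u}+(\Gamma\hat R)(u),\qquad\nu=\nu[\hat R]+1/A\le A .
\]
The random input on a block thus defines a schedule.

The deterministic summand in $R$ leaves $\cJ$ unchanged and adds at most $A(\eps+\eps/4)<3$ to the half energy. So $\cD(R)\le\cD(\Gamma\hat R)+3$. By \eqref{eq:dist}, adding two measures corresponds to using two channels in parallel. Hence $\Phi_A$ is subadditive in $\nu$, and Lemma~\ref{lem:gamma} gives $\Phi_A(\nu)\le\Phi_A(\nu[\hat R])+\gamma A^{1/3}$. By \eqref{eq:conv},
\begin{equation}\label{eq:lower}
\liminf_{\delta\to0}\min\cL\ge\kappa_A-O(A^{-2/3}).
\end{equation}

\medskip
\textbf{Achievability for the divergence loss.} Fix a schedule, with its own $n$, and choose any $g=g(\delta)\to\infty$ with $g\le\delta^{-0.1}$. Draw an independent assignment $V_j$ for each block. Divide each cell into \emph{segments} of duration $g$. On each segment, send an independent copy of the assigned mode, sampled at multiples of $1/L$. With $\mathbf V=(V_j)$, the chain rule and convexity of divergence give
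\[
\cD(U)=\cD(U|\mathbf V)-I(\mathbf V;Y)\le\cD(U|\mathbf V,K)-\sum_jI(V_j;Y),
\]
where the conditional quantities are averaged over the conditioning.

Given $(\mathbf V,K)$, the segment signals are independent, symmetric in sign, and disjointly supported. Their divergences therefore add. The energy of a segment has third moment $O(\delta^3g^3)$. For two independent copies of one segment with the same durations,
\[
\E\langle U,U'\rangle^2=\delta^2\,\E\Big(\int\xi\xi'\,d\tau\Big)^2=\delta^2\Big[\E\Big(\int\xi\xi'\,dr\Big)^2+\delta^4g\Big]\le\delta^2g\,\big(2\|R\|_{L^2(\mathbb R_+)}^2+o(1)\big).
\]
Here $R$ is the covariance of the mode. It is $2\nu$-Lipschitz, so sampling has negligible effect. Since $\delta g^2\to0$, Lemma~\ref{A:weak}(b) shows that each block contributes at most $\frac12\E\|R\|^2+o(1)$ to $\cD(U|\mathbf V,K)$, the norm now being that of $L^2([0,A]\times\mathbb R_+)$.

For $\varphi\in C_c^\infty$, we have $\langle\hat R,\varphi\rangle\to\langle R,\varphi\rangle$ in probability on each cell, given $V_j$. Indeed, pairs from different segments contribute $O(1/g)$ to \eqref{eq:emp}, and the rest is an average of bounded i.i.d.\ terms. Use \eqref{eq:stat} with finitely many orthonormal $\varphi$, whose projection is $\Pi$. Lower semicontinuity gives $I(V_j;Y)\ge\cJ(\Pi R)-o(1)$, uniformly in $j$. Letting $\Pi$ increase to the identity and using Lemma~\ref{A:cont}(b), we find
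\begin{equation}\label{eq:achD}
\limsup\delta\,\cD(U)\le\cD(R)/A.
\end{equation}

\medskip
\textbf{Achievability for the tracking loss.} For a word $x$, let $\alpha$ put mass $\delta^2$ at $\delta^2r$ whenever $r$ is a sign change or the right end of the word. Writing $Z$ as a sum of steps gives
\[
\|U-U'\|^2\le2\delta\|Z-Z'\|_1\le4\int|\beta-\beta'|\,d\alpha .
\]
Reveal the quantised markers $\lfloor A^2\beta(jA)\rfloor$. Each increment has mean absolute value at most $A^{5/2}+1$, so their entropy is $O(\log A)$ per block.

Let $\alpha_j$ be the restriction of $\alpha$ to block $j$, and let $\beta_j$ be the increment of $\beta$ from the start of that block. Two paths with the same markers satisfy $|\beta-\beta'|\le|\beta_j-\beta'_j|+A^{-2}$ on block $j$. Apply Lemma~\ref{A:comp} conditionally on the markers, comparing $U$ with $(u_{\beta_j})_j$. Then remove the conditioning, by concavity of mutual information in the input law. This gives
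\[
J(x)\le\sum_j\big[\Phi(\alpha_j;\beta_j)+|\alpha_j|/A^2+O(\log A)\big].
\]

For our source, $\E|\alpha_j(I)-\int_I\nu\,dt|\to0$ for every interval $I$. Indeed, given $V_j$, the mean number of sampled sign changes per unit time tends to $\nu$ by dominated convergence. Segment boundaries add mass $O(1/g)$, and independence of the segments gives variance $O(\delta^2g)$. Lemma~\ref{A:cont}(c), with arbitrarily fine partitions, yields $\E\Phi(\alpha_j;\beta_j)\to\E\Phi_A(\nu)$. Since $\E|\alpha_j|\le A^2+o(1)$,
\begin{equation}\label{eq:achJ}
\limsup\delta\,\E J(X)\le\big(\E\Phi_A(\nu)+O(\log A)\big)/A .
\end{equation}

\medskip
\textbf{The limit and its bounds.} By \eqref{eq:achD} and \eqref{eq:achJ}, $\limsup\min\cL\le\kappa_A+O(A^{-1}\log A)$. Together with \eqref{eq:lower}, this shows that $\lim_{\delta\to0}\min\cL$ and $\lim_{A\to\infty}\kappa_A$ exist and agree. The expansion now follows from \eqref{eq:reduce}.

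For an upper bound on $\kappa$, use a single mode made of independent fair signs, each held for time $1/(2\nu)$, with a uniform phase. It has jump rate $\nu$ and covariance $(1-2\nu u)_+$. Hence
\begin{equation}\label{eq:tri}
\kappa\le\min_\nu\Big\{\frac1{12\nu}+\gamma\nu^{2/3}\Big\}=\frac53\,8^{-2/5}\gamma^{3/5}=\Big(\frac23\Big)^{2/5}\kM<0.81 .
\end{equation}

For a lower bound, let $\varphi(u)=\frac43\gamma_0(1-\frac23u)_+$. Every mode has $R(u)\ge1-2\nu u$, which gives $\langle R,\varphi\rangle\ge\gamma_0(1-\nu)$. Also $\langle R,\varphi\rangle\ge0$, since it is a positive multiple of the second moment of the integral of the mode over $[0,3/2]$. Thus $\langle R,\varphi\rangle+\gamma_0\nu^{2/3}\ge\gamma_0$. The Donsker--Varadhan inequality gives
\[
\cD(R)\ge\E\int_0^A\langle R(t,\cdot),\varphi\rangle\,dt-\frac A2\|\varphi\|^2,\qquad\frac12\|\varphi\|^2=\frac49\gamma_0^2 .
\]
With Lemma~\ref{A:airy}, we conclude that $\kappa\ge\gamma_0-\frac49\gamma_0^2>0.45$. \hfill$\square$

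\section{Proof of Theorem \ref{thm:markov}}\label{app:markov}
The inequality between the constants is \eqref{eq:tri}. We keep the notation of Appendix~\ref{app:cap}.

\medskip
\textbf{The first-order chain.} Generate the symmetric chain with flip probability $\nu/L$ by drawing a fresh fair sign at each symbol with probability $2\nu/L$. Cut the word at the first fresh draw after each multiple of $g=\delta^{-0.1}$. Given the cuts, the segments are independent and symmetric in sign. Each consists of an unconditioned stretch of the chain, of duration at most $g$, followed by a constant overshoot whose duration has bounded moments. The overshoot adds $O(1)$ to $\E(\int\xi\xi'\,dr)^2$.

The proof of \eqref{eq:achD} therefore applies, with the cuts added to the conditioning and $\mathbf V$ trivial. It gives $\limsup\delta\cD(U)\le1/(8\nu)$. The flips are i.i.d., so \eqref{eq:achJ} holds with constant $\nu$ for every $A\ge\max(2,\nu)$. Letting $A\to\infty$ gives $\limsup\cL\le1/(8\nu)+\gamma\nu^{2/3}$. Take $\nu=\nu_*$, so that $\nu/L=\nu_*v^{-2/5}s^{4/5}$. By \eqref{eq:reduce} and Lemma~\ref{A:mark}, this chain has rate at least $s/2-(\kM+o(1))s\delta$.

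\medskip
\textbf{Low-order sources behave as two-state chains.} Let $k\delta\to0$, and take any sequence of stationary ergodic sources of order $k$. By \eqref{eq:reduce} and Lemma~\ref{A:mark}, it suffices to prove $\liminf\cL\ge\kM$. We may pass to a subsequence on which $\cL$ has a finite limit. By \eqref{eq:super} and stationarity, the expectation of $J$ on one block is $O(1)$. A block has $AL\delta^{-2}=A/(s\delta)$ symbols, so \eqref{eq:smooth} gives
\[
\PP(X_0\ne X_1)=O(\delta).
\]

Call $i$ \emph{quiet} if $X_{i-k+1}=\cdots=X_i$. A given time fails to be quiet with probability $O(k\delta)=o(1)$. By the strong Markov property, the source observed only at quiet times is a two-state Markov chain $\tilde X$. Its stationary law is the law of $X_0$ given that $0$ is quiet. Let $p_+,p_-$ be its flip probabilities, both taken to be zero if only one state occurs. Then
\[
\min(p_+,p_-)\le\PP(X_1\ne X_0\mid0\text{ quiet})\to0.
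\]
Pass to a subsequence on which the stationary mean tends to some $a$, and $L(p_++p_-)\to\lambda\in[0,\infty]$. Put $R_*(u)=a^2+(1-a^2)e^{-\lambda u}$ for $u>0$. We claim that, for all fixed $A,n$ and each cell,
\begin{equation}\label{eq:tele}
\langle\hat R,\varphi\rangle\to\langle R_*,\varphi\rangle\quad\text{in probability, for every integrable }\varphi .
\end{equation}
Since $|\hat R|\le1$, we may assume that $\varphi$ is continuous and supported in some $[0,u_0]$.

First consider the stationary chain $\tilde X$ in place of $X$. Its second eigenvalue $\theta=1-p_+-p_-$ is at least $-o(1)$, so its rescaled covariance tends to $R_*$. If $\lambda>0$, then $|\theta|^L$ is bounded away from $1$. The rescaled chain then mixes at a uniform exponential rate, and the variance of the integral term in \eqref{eq:emp} tends to zero. If $\lambda=0$, its values at any fixed lag agree with probability $1-o(1)$. So \eqref{eq:tele} holds for $\tilde X$ in both cases.

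To return to $X$, let $Q(t)$ be the amount of quiet time up to $t$. Restrict the integral in \eqref{eq:emp} to quiet pairs, and replace $t'-t$ by $Q(t')-Q(t)$. This changes the normalised integral by $o(1)$ in $L^1$, for two reasons.
\begin{itemize}
\item A pair with $t'-t\le2u_0$ is quiet and has $Q(t')-Q(t)=t'-t-o(1)$, with probability $1-o(1)$.
\item For each $t$, the pairs with $t'-t>2u_0$ contribute at most $u_0\|\varphi\|_\infty$. They contribute only if at least half of $[t,t+2u_0]$ is not quiet, which has probability $o(1)$.
\end{itemize}
The modified integral is the corresponding integral for $\tilde X$, over a duration $(1-o_{\PP}(1))h/\delta^2$. The initial law of $\tilde X$ is within $o(1)$ of stationarity. This proves \eqref{eq:tele}.

\medskip
\textbf{Converse below the threshold.} By \eqref{eq:tele} and the compactness used for \eqref{eq:div}, we have $\Gamma\hat R\to\Gamma R_*$ in $L^2$ and $\nu[\hat R]\to\nu[R_*]$, both in probability. All blocks have the same law, so \eqref{eq:conv} and Lemma~\ref{A:cont} give
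\[
\lim\cL\ge\tfrac12\|\Gamma R_*\|_{L^2(\mathbb R_+)}^2+\big(\Phi_A(\nu[R_*])-2\big)/A .
\]
The function $R_*$ does not depend on $A$. Let $A\to\infty$, so that $\Gamma R_*\to R_*$ pointwise on $(0,\infty)$.

If $a\ne0$ or $\lambda=0$, the first term diverges by Fatou's lemma. If $a=0$ and $\lambda=\infty$, then $\nu[R_*]=A/4$, and the second term diverges by Lemma~\ref{lem:gamma}. Hence $a=0$ and $0<\lambda<\infty$. In that case $\nu[R_*]\to\lambda/2$, and
\[
\lim\cL\ge\frac1{4\lambda}+\gamma(\lambda/2)^{2/3}\ge\kM .
\]
This completes the case $k\delta\to0$.

\medskip
\textbf{Achievability above the threshold.} Let $k\delta\to\infty$. Put
\[
f=\lfloor\min(k/3,\delta^{-2})\rfloor,\qquad g=\min\big(\delta^{-0.1},\sqrt{f\delta}\big),
\]
so that $f\delta\to\infty$ and $g\to\infty$. Fix a schedule, and take the source built for \eqref{eq:achD}, continued with i.i.d.\ blocks. Divide its segments into \emph{frames} of $f$ symbols, and modify it in three steps.
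\begin{enumerate}
\item Replace every segment with more than $f^{1/4}$ sign changes by the constant $+1$. The number of sign changes has $L^q$ norm $O(g)$ for every $q$, and $f^{1/4}/g\ge\delta^{-0.15}$. So this alters an expected fraction $O(\delta^2)$ of the symbols.
\item Replace every frame by $f$ copies of its first symbol. This alters an expected fraction $O(f/L)=O(\delta^2)$.
\item Write a \emph{record} into every frame. It lists the index of the frame in its block, the value of $V_j$, and the indices of the frames at which the sign changes within the current segment. These are at most $f^{1/4}+2$ integers, each below $f^7$ for small $\delta$. Write each as $15$ digits in base $\lfloor\sqrt f/2\rfloor$. Divide the frame into slots of $\lfloor\sqrt f\rfloor$ symbols, and begin the first slot with the marker ${+}{+}{+}{-}{-}{+}{+}{+}$. In the following slots, encode one digit per slot by the position of a single flipped symbol in the middle half. There are enough slots, since $f^{1/4}=o(\sqrt f)$. This alters an expected fraction $O(g/f)=o(\delta)$.
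\end{enumerate}

Use the same durations for the original and modified sources. By Lemma~\ref{A:cont}(a), each of $\cJ(U)$ and $\E J(X)$ changes by at most $4s$ times the expected number of altered symbols. Therefore $\cL$ changes by $o(1)$.

Shift the modified source uniformly over one block length. It becomes stationary and ergodic, and its information rate is unchanged. We check that it is Markov of order $k$. Outside the markers, every run has length $1$ or at least $3$, so the pattern ${+}{-}{-}{+}$ locates the frame boundaries. The last $3f\le k$ symbols thus determine the last complete frame and the symbols after it. That frame determines its own sign, by majority, and its record. These determine all the remaining frames of the segment. Later segments are independent of the earlier symbols given the frame index and $V_j$. Hence the law of the next symbol given the whole past depends only on the last $k$ symbols.

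By Lemma~\ref{A:mark}, \eqref{eq:reduce}, \eqref{eq:achD} and \eqref{eq:achJ},
\[
\limsup_{\delta\to0}\frac{s/2-C_k}{s\delta}\le\frac{\cD(R)+\E\Phi_A(\nu)+O(\log A)}A .
\]
Optimising the schedule and letting $A\to\infty$ makes the right side tend to $\kappa$. The matching bound follows from $C_k\le C$ and Theorem~\ref{thm:cap}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{MSV} B. McBain, J. Saunderson, and E. Viterbo, ``On noisy duplication channels with Markov sources,'' in \emph{Proc. IEEE ISIT}, 2024.
\bibitem{Mitz} M. Mitzenmacher, ``Capacity bounds for sticky channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{Kov} M. Kova\v{c}evi\'c, ``Exact capacity results for sticky channels,'' arXiv:2607.28281, 2026.
\bibitem{MVS} B. McBain, E. Viterbo, and J. Saunderson, ``Information rates of the noisy nanopore channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 70, 2024.
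\bibitem{RW} V. A. Rameshwar and N. Weinberger, ``On achievable rates over noisy nanopore channels,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2025.
\bibitem{MV} B. McBain and E. Viterbo, ``Information rate decomposition for noisy nanopore channels with geometric duplication,'' arXiv:2606.06808, 2026.
\bibitem{HNG} Y.-C. Huang, U. Niesen, and P. Gupta, ``Energy-efficient communication in the presence of synchronization errors,'' arXiv:1301.6589, 2013.
\bibitem{Sun} B. Sun, ``Cubic information rates for i.i.d. inputs at high deletion probabilities,'' arXiv:2612.17815, 2026.
\bibitem{LT} Y. Li and V. Y. F. Tan, ``On the capacity of channels with deletions and states,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
\bibitem{KM} Y. Kanoria and A. Montanari, ``Optimal coding for the binary deletion channel with small deletion probability,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{FD} D. Fertonani and T. M. Duman, ``Novel bounds on the capacity of the binary deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
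\bibitem{AL} G. Aishwarya and D. Li, ``The Kneser--Poulsen phenomena for entropy,'' arXiv:2409.03664, 2024.
\bibitem{Dob} R. L. Dobrushin, ``Shannon's theorems for channels with synchronization errors,'' \emph{Probl. Inf. Transm.}, vol. 3, no. 4, 1967.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, 2005.
\bibitem{Gal} R. G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\end{thebibliography}

\end{document}
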